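# Single-Run Optimization of a Steady-State Queue: A Short Convergence Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stochastic approximation can tune the mean service time of an M/M/1 queue during a single simulation run. The objective considered here is the steady-state mean system time plus a cost proportional to the service rate, over a compact interval of stable parameter values. L'Ecuyer, Giroux and Glynn showed that the algorithm based on perturbation analysis converges in probability to the optimum when every iteration serves the same number of customers. We give a short elementary proof. It yields convergence in mean square for all deterministic positive gains that tend to zero and have an infinite sum. The proof rests on a convexity inequality along the sample path, and uses neither Markov chain theory nor the consistency of the gradient estimator. We also give a direct proof of their companion result: finite differences with common random numbers and one customer per subrun can converge to a non-optimal point.

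**Keywords:** simulation, stochastic approximation, perturbation analysis, convexity, queues.

## 1. Introduction

A steady-state performance measure can be optimized by adjusting the parameter while the simulation runs. If the adjustments are made every few customers, the system never reaches equilibrium at any one parameter value. Each gradient estimate then depends on the earlier iterates, and its conditional bias does not vanish. The classical convergence arguments do not cover this situation.

Suri and Leung [21] studied such a scheme empirically for the M/M/1 queue, using perturbation analysis (PA). L'Ecuyer, Giroux and Glynn [13, Lemma 2] proved that it converges in probability to the optimum. They also showed that a finite difference version can converge to the wrong point [13, Lemma 1]. Their proofs apply general theorems from [10, 11] and, for PA, the consistency theorem of Suri and Zazanis [22].

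Later work treats the GI/G/1 queue [14], almost sure convergence with updates at regeneration times [6] or within busy periods [4, 23], and more general systems [12]. An exposition is given in [3]. More recently, convergence rates for stochastic approximation with parameter-dependent Markov data have been obtained from the Poisson equation [16] and from perturbation bounds for transition kernels [2, 15].

The proofs known to us identify the long-run mean of the PA estimator with the derivative of the objective, and then show that the estimator averages to that mean while the parameter moves. In this paper, we prove the result of [13] without either step. A system time is a maximum of affine functions of the service times, and PA computes, up to a small error, the slope of the function that attains the maximum. This gives a subgradient inequality, which bounds the progress of the algorithm from below by a difference of costs. After that we only need a *lower* bound on a system time, and we get it by discarding terms from the maximum.

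The ingredients have precedents. The maximum formula goes back to Lindley [17] and the mean square recursion to Robbins and Monro [19]. Sample path convexity has been used to prove the consistency of PA [7], and to analyze optimization methods whose simulation lengths tend to infinity [18, 20]. Comparing slowly moving iterates with a fixed decision is the basic device of online convex optimization with memory [1, 9]. Replacing an iterate by a delayed one to weaken dependence is also standard (see [2, 5, 15]). Our contribution is to combine these ideas so that the steady-state behavior of the estimator never has to be studied.

Section 2 describes the queue and the two algorithms. In section 3, we prove both results and compare the argument with earlier ones. The conclusion summarizes its scope.

## 2. The queue and the algorithms

### 2.1. The basic model

Customers $k=0,1,2,\ldots$ arrive at times $\tau_0<\tau_1<\cdots$ at an initially empty single-server queue, and are served in order of arrival. Put $A_k=\tau_{k+1}-\tau_k$. If customer $k$ is served at parameter level $u_k$, its service time is $u_kX_k$. All the $A_k$ and $X_k$ are independent exponential variables with mean 1.

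Let $\sigma_k$ be the first customer of the busy period containing customer $k$. For each $j\le k$, customer $k$ cannot leave before time $\tau_j+\sum_{i=j}^k u_iX_i$, and it leaves exactly at that time when $j=\sigma_k$. Its system time is therefore

$$W_k=\max_{0\le j\le k}\Big(\sum_{i=j}^k u_iX_i-(\tau_k-\tau_j)\Big),\qquad\text{with the maximum attained at } j=\sigma_k. \tag{1}$$

For a fixed level $\theta$ and $0\le m\le k$, define

$$h_{k,m}(\theta)=\max_{k-m\le j\le k}\Big(\theta\sum_{i=j}^k X_i-(\tau_k-\tau_j)\Big),\qquad w_m(\theta)=E[h_{k,m}(\theta)]. \tag{2}$$

The function $w_m$ does not depend on $k$, and is Lipschitz with constant $m+1$. Taking $k=m$ shows that it is the mean system time of customer $m$ when the level is held at $\theta$.

We borrow one textbook fact from queueing theory [8, 17]. For $0<\theta<1$, these means increase to the steady-state mean system time:

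$$w_m(\theta)\uparrow w(\theta)=\theta/(1-\theta)\qquad\text{as } m\to\infty. \tag{3}$$

Fix $C>0$ and $\Theta=[a,b]$, where $0<a\le b<1$. The objective is

$$\alpha(\theta)=w(\theta)+C/\theta .$$

Let $\theta^*$ be its unique minimizer over $\Theta$, which may be an endpoint. Explicitly, $\theta^*=\pi_\Theta\big(\sqrt C/(1+\sqrt C)\big)$, where $\pi_\Theta$ is the projection on $\Theta$.

### 2.2. The stochastic approximation scheme

The initial value $\theta_0\in\Theta$ is fixed, or random and independent of the $A_k$ and $X_k$. At iteration $n\ge0$, one computes a gradient estimate $Y_n$ and sets

$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n). \tag{4}$$

The gains are deterministic and satisfy

$$\gamma_n>0,\qquad \gamma_n\to0,\qquad \sum_{n}\gamma_n=\infty. \tag{5}$$

The state of the queue is carried over from one iteration to the next.

### 2.3. Two ways of estimating the gradient

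*Kiefer-Wolfowitz with common random numbers (KWC), one customer per subrun.* Suppose $a<b$, take $c_n>0$, and put $\theta_n^\pm=\pi_\Theta(\theta_n\pm c_n)$. Customer $n$ is served once at each of these two levels, from the same state and with the same random numbers. Its waiting time $V_n$ is the same in both subruns, so the two cost estimates are $V_n+\theta_n^\pm X_n+C/\theta_n^\pm$. Their difference quotient is

$$Y_n=X_n-\frac{C}{\theta_n^+\theta_n^-}. \tag{6}$$

*Perturbation analysis (PA), $J$ customers per iteration.* Iteration $n$ serves customers $nJ,\ldots,nJ+J-1$ at level $\theta_n$, so that $u_k=\theta_{\lfloor k/J\rfloor}$. Let $B_k$ be the age of the current busy period when customer $k$ leaves. The estimator of [13] is given by

$$B_k=\sum_{i=\sigma_k}^k u_iX_i,\qquad G_k=\frac{B_k}{u_k}-\frac{C}{u_k^2},\qquad Y_n=\frac1J\sum_{k=nJ}^{nJ+J-1}G_k. \tag{7}$$

The sum $B_k$ may include service times generated in earlier iterations. By induction, $u_k$ is a function of $\theta_0$ and of the pairs $(A_i,X_i)$ with $i<k$.

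## 3. Proving the convergence properties

### 3.1. Finite differences (KWC)

We begin with the negative result, which is the easier of the two.

**Theorem 1.** *Assume $a<b$, $C>b^2$, (5), and $\sum_n\gamma_n^2<\infty$. Then KWC with one customer per subrun converges to $b$ almost surely.*

This contains Lemma 1 of [13], where $C=1$, $c_n\to0$ and $\sum_n(\gamma_n/c_n)^2<\infty$. For $C=1$, the limit is not optimal if $b>1/2$.

PROOF. Put $d_n=b-\theta_n\ge0$, and

$$M_n=\sum_{i<n}\gamma_i(X_i-1),\qquad S_n=\sum_{i<n}\gamma_i(X_i-C/b^2).$$

The terms of $M_n$ are independent and centered, with summable variances, so $M_n$ converges almost surely. Since $C/b^2>1$, we have $S_n\to-\infty$ almost surely, and $S_n-S_j\le M_n-M_j$ for $j\le n$.

By (4) and (6), $d_{n+1}\le\max(0,\,d_n+S_{n+1}-S_n)$. Iterating from any index $N$ gives

$$d_n\le\max\Big(d_N+S_n-S_N,\ \max_{N\le j\le n}(S_n-S_j)\Big),\qquad n\ge N.$$

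Hence, almost surely, $\limsup_n d_n\le\sup_{n\ge j\ge N}(M_n-M_j)$, and this bound tends to zero as $N\to\infty$. ∎

### 3.2. Perturbation analysis (PA)

**Theorem 2.** *Let $0<a\le b<1$, $C>0$ and $J\ge1$, and assume (5). Then PA with $J$ customers per iteration satisfies $E[(\theta_n-\theta^*)^2]\to0$. In particular, $\theta_n\to\theta^*$ in probability.*

This contains Lemma 2 of [13], which also assumes $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$.

PROOF. Write $\|Z\|=(E[Z^2])^{1/2}$. We measure the movement of the parameter during the current busy period by

$$R_k=\sum_{i=\sigma_k}^k|u_k-u_i|\,X_i .$$

*Step 1: a subgradient inequality.* The index $j=\sigma_k$ attains the maximum in (1), and it is one of the candidates in the maximum defining $h_{k,k}(\theta^*)$. Also, $\sum_{i=\sigma_k}^kX_i\le(B_k+R_k)/u_k$. Therefore

$$W_k-h_{k,k}(\theta^*)\ \le\ B_k-\theta^*\sum_{i=\sigma_k}^kX_i\ \le\ (u_k-\theta^*)\frac{B_k}{u_k}+\frac{R_k}{a}.$$

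Add the identity

$$\frac C{u_k}-\frac C{\theta^*}+\frac{C(u_k-\theta^*)^2}{u_k^2\,\theta^*}=-(u_k-\theta^*)\frac{C}{u_k^2},$$

and use $u_k^2\theta^*\le1$, to obtain

$$(u_k-\theta^*)G_k\ \ge\ C(u_k-\theta^*)^2+\Big[W_k+\frac C{u_k}\Big]-\Big[h_{k,k}(\theta^*)+\frac C{\theta^*}\Big]-\frac{R_k}{a}. \tag{8}$$

By (3), the second bracket has mean at most $\alpha(\theta^*)$. The next two steps deal with $R_k$ and with the first bracket.

*Step 2: the parameter moves slowly.* If $\sigma_k=k-l$, then $\sum_{i=k-l}^{k-1}(bX_i-A_i)\ge0$, because the server is busy from $\tau_{k-l}$ to $\tau_k$. For $s=(1-b)/(2b)$, we have

$$\rho:=E\big[e^{s(bX_0-A_0)}\big]=\frac{4b}{(1+b)^2}<1,$$

so Markov's inequality gives $P(\sigma_k=k-l)\le\rho^l$.

For $0\le l\le k$, put $\xi_{k,l}=X_{k-l}\,\mathbf 1\{\sigma_k\le k-l\}$. By the Cauchy-Schwarz inequality,

$$\|\xi_{k,l}\|\le r_l:=\Big(E[X_0^4]\,\frac{\rho^l}{1-\rho}\Big)^{1/4},\qquad\text{and}\qquad \sum_l r_l<\infty.$$

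Since $0\le B_k\le\sum_{l=0}^k\xi_{k,l}$, we get $\|Y_n\|\le K:=a^{-1}\sum_l r_l+C/a^2$ for all $n$. Thus $\|\theta_{n+1}-\theta_n\|\le K\gamma_n\to0$, and so

$$\|u_k-u_{k-l}\|\to0\quad\text{as }k\to\infty,\text{ for each fixed } l. \tag{9}$$

These norms are at most 1. By Cauchy-Schwarz and dominated convergence for series,

$$E[R_k]=\sum_{l=0}^kE\big[|u_k-u_{k-l}|\,\xi_{k,l}\big]\le\sum_{l=0}^k r_l\,\|u_k-u_{k-l}\|\to0. \tag{10}$$

*Step 3: a slowly moving parameter cannot beat the best fixed one.* Fix $m$, let $k\ge m$, and put $v=u_{k-m}$. Keeping only the indices $j\ge k-m$ in (1) gives

$$W_k+\frac C{u_k}\ \ge\ h_{k,m}(v)+\frac Cv-\sum_{i=k-m}^k|u_i-v|\,X_i-\frac{C}{a^2}\,|u_k-v|.$$

The last two terms tend to zero in mean as $k\to\infty$, by (9) and Cauchy-Schwarz.

Now $v$ depends only on $\theta_0$ and on the pairs $(A_i,X_i)$ with $i<k-m$, while the function $h_{k,m}(\cdot)$ depends only on the pairs with $i\ge k-m$. By independence,

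$$E\Big[h_{k,m}(v)+\frac Cv\Big]=E\Big[w_m(v)+\frac Cv\Big]\ \ge\ \alpha(\theta^*)-\max_{\Theta}\,(w-w_m).$$

The convergence in (3) is monotone and all the functions are continuous, so it is uniform on $\Theta$ by Dini's theorem. Letting $k\to\infty$ and then $m\to\infty$, we obtain

$$\liminf_{k\to\infty}E[W_k+C/u_k]\ge\alpha(\theta^*). \tag{11}$$

*Step 4: the mean square recursion.* Put $e_n=E[(\theta_n-\theta^*)^2]$. Take expectations in (8) and average over the $J$ customers of iteration $n$. By (10) and (11), there are numbers $\epsilon_n\to0$ such that

$$E[(\theta_n-\theta^*)Y_n]\ge Ce_n-\epsilon_n .$$

The projection in (4) does not increase the distance to $\theta^*$, so

$$e_{n+1}\le E[(\theta_n-\theta^*-\gamma_nY_n)^2]\le(1-2C\gamma_n)\,e_n+\gamma_n(2\epsilon_n+K^2\gamma_n).$$

Let $\delta>0$. For all large $n$, we have $2C\gamma_n\le1$ and $2\epsilon_n+K^2\gamma_n\le2C\delta$, and hence

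$$e_{n+1}-\delta\le(1-2C\gamma_n)(e_n-\delta).$$

Since $\sum_n\gamma_n=\infty$, the product of these factors tends to zero, and $\limsup_n e_n\le\delta$. As $\delta$ is arbitrary, $e_n\to0$. ∎

### 3.3. About the proof

The proof in [13] builds a Markov chain on an unbounded state space and checks seven conditions, which concern weak continuity, invariant measures, tightness, moments, the gains and a limiting differential equation. It then calls on three outside results:

- the weak convergence theorem of [11];
- an adaptation of a theorem of [10], to pass from the differential equation to the iterates;
- the consistency theorem of [22], to identify that equation.

The recent methods replace the first two by quantitative estimates. These are Wasserstein contraction and regularity of a Poisson equation solution in [16], and Lyapunov, ergodicity and kernel continuity bounds in [2, 15]. To apply them to the queue, one must verify those properties for a chain that includes the PA accumulator, and must still identify the stationary mean of the estimator.

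None of this is needed above. The estimator $G_k$ is a discontinuous function of the service times, since a small change can merge two busy periods. Inequality (8) exchanges it for the system time, which is a maximum of affine functions. The only other property of $G_k$ that we use is a bounded second moment. The derivative $\alpha'$ never appears, and an optimum on the boundary needs no separate treatment.

Step 1 also shows why the accumulator is not reset between iterations, a point stressed in [13]. The sum $B_k$ has to reach back to the index that attains the maximum in (1). The estimator (6) contains only the last service time, so it gives the slope of the term $j=k$, which is the maximum only when the customer does not wait.

Finally, the exponential distributions are not essential in Theorem 2. Suppose that $\{A_k\}$ and $\{X_k\}$ are independent i.i.d. sequences of positive variables with mean 1, and that $E[e^{tX_0}]<\infty$ for some $t>0$. Define $w=\lim_m w_m$. Only two points need checking.

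- Since $E[bX_0-A_0]<0$, we have $\rho<1$ for small $s>0$, which is all that Step 2 requires.
- For any $\theta\in(0,1)$, choose $s$ and $\rho$ in the same way with $\theta$ in place of $b$. The bound $\max(x,0)\le e^{sx}/s$ gives $w(\theta)\le\theta+s^{-1}\sum_{l\ge1}\rho^l$. Thus $w$ is a finite limit of convex functions on $(0,1)$. It is therefore convex and continuous, as Step 3 requires, and $\alpha$ has a unique minimizer on $\Theta$.

The rest of the proof is unchanged.

## 4. Conclusion

We have given elementary proofs of both convergence results of [13]. For PA, one convexity inequality and one truncation of a maximum replace the averaging and consistency theorems. They give mean square convergence under (5) alone.

We have not reproved the almost sure results of [4, 23] or the rates of [2, 15, 16], which require more of the gains. The argument also depends on the convexity of the system time in the parameter, and does not address nonconvex models. Other systems whose event times are maxima of sums of service times, such as tandem lines, are natural candidates for the same approach.
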